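\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator*{\essinf}{ess\,inf}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\title{Non-occurrence of gap for one-dimensional functionals under sharp conditions on the time variable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $F(y)=\int_t^TL(s,y(s),y'(s))\,ds$ for $y\in W^{1,p}([t,T];\R^n)$, where $L\ge0$ is Borel, possibly extended valued, and bounded for small velocities. Mariconda excluded the Lavrentiev gap for products of a continuous-in-time weight and a Lagrangian satisfying a Lipschitz condition (S) in time. We replace this structure by an upper bound on a time window whose size is the reciprocal of the energy per unit length. For real valued Lagrangians no continuity in any variable and no convexity are needed, both end points are preserved, and the Lipschitz approximations coincide with $y$ outside sets of small measure. As a consequence, the term $|v|^p$ in (S) may be replaced by $|v|^{2p-1}$, and by $|v|^{p+\alpha(p-1)}$ for an $\alpha$-H\"older dependence on time. These exponents are optimal. Without any hypothesis on the dependence on time, we bound the gap by means of the energies of the time translates of $y$, and deduce a formula for the infimum of $F$ among Lipschitz functions.
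\end{abstract}

\section{Introduction}

\subsubsection*{The state of the art}
Let $I=[t,T]$, $p\ge 1$, and let $L:I\times\R^n\times\R^n\to[0,+\infty]$ be a Borel function of the time, state and velocity variables $(s,z,v)$. Although Lipschitz functions are dense in $W^{1,p}(I;\R^n)$, they may fail to approximate the energy
\[F(y)=\int_t^TL(s,y(s),y'(s))\,ds\]
of a given trajectory (a \emph{Lavrentiev gap}), or even the infimum of $F$ (the \emph{Lavrentiev phenomenon}). The classical instances are Mani\`a's Lagrangian $(z^3-s)^2v^6$ \cite{Mania} and the coercive examples of Ball and Mizel \cite{BM}.

For \emph{autonomous} Lagrangians that are bounded for small velocities, Alberti and Serra Cassano \cite{ASC} proved that there is no gap when one end point is prescribed. In the \emph{non autonomous} case many criteria require regularity in the state variable; see for instance \cite{CFM,Zas}. The result closest to ours, due to Mariconda \cite[Theorem 3.1]{M1}, does not. It concerns products $L=\Lambda(s,z,v)\Psi(s,z)$, where $\Lambda$ satisfies, for a.e.\ $\tau$, for $s_1,s_2$ close to $\tau$ and for bounded $z$,
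\begin{equation}\tag{S}
|\Lambda(s_2,z,v)-\Lambda(s_1,z,v)|\le\big(\kappa\Lambda(\tau,z,v)+\beta|v|^p+\gamma(\tau)\big)|s_2-s_1|
\end{equation}
with $\gamma\in L^1(I)$. Assume that $\Lambda(s,y,y')\in L^1(I)$, that $\Psi(\cdot,z)$ is continuous for $z\in y(I)$, and that near $y(I)$ the weight $\Psi$ is bounded and $\Lambda$ is bounded for small velocities. Then there is no gap at $y$ with one end point condition. Both end points can be preserved if, in addition,
\begin{itemize}
\item[(U)] for some nonempty open subset $U$ of $y(I)$, $\Lambda$ is bounded on the bounded subsets of $I\times U\times\R^n$.
\end{itemize}
An example of Alberti \cite[Example 3.4]{M1} shows that (U) cannot simply be omitted.

The boundedness hypotheses were later relaxed in two settings: for radially convex Lagrangians, still under (S), in \cite{M2}, and for scalar autonomous ones by Cerf and Mariconda \cite{CM}. Concerning the time variable, Borowski, Bousquet, Chlebicka, Lledos and Miasojedow \cite{BBCLM} exclude the gap under a \emph{balance condition}, of a type going back to Zhikov \cite{Zh}. In dimension one it asks, roughly, that $L(s,z,v)$ be controlled by $1+L(\tau,z,v)$ when $|s-\tau|(L(\tau,z,v)+|v|^p)\le1$. Their theorem holds on domains of any dimension, but requires a scalar unknown and a real valued Lagrangian that is continuous in $(z,v)$ and convex in $v$, or comparable to such a convex one.

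\subsubsection*{The main results}
We address three questions, for vectorial problems with no convexity and no regularity in $(z,v)$.
\begin{enumerate}
\item How much may $L$ vary in time?
\item What is needed in order to preserve the second end point?
\item Can the gap be estimated when nothing is assumed on the dependence on time?
\end{enumerate}
In Theorem~\ref{thm:main}, Condition (S) and the product structure are replaced by the existence of $g\in L^1(I)$ such that
\[|s-\tau|\,g(\tau)\le 1+|y'(\tau)|\quad\Longrightarrow\quad L(s,y(\tau),y'(\tau))\le g(\tau).\]
Continuity in time is needed only in the approximate sense, and only at the times at which $y$ cannot be accelerated. Condition (U) is replaced by the possibility of accelerating $y$, by any factor larger than $1$, on a set of positive measure. The theorem contains \cite[Theorem 3.1]{M1} and has the following consequences.
\begin{itemize}
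\item In \cite[Theorem 3.1]{M1}, the power $|v|^p$ in (S) may be replaced by $|v|^{2p-1}$. If $\Lambda$ is real valued, both (U) and the continuity of $\Psi$ may be dropped (Corollary~\ref{cor:product}).
\item If $L$ is real valued, bounded for small velocities, and
\begin{equation}\label{eq:holder}
|L(s,z,v)-L(\tau,z,v)|\le\beta(1+|v|^q)|s-\tau|^\alpha,\qquad 0<\alpha\le1,
\end{equation}
then there is no gap when $q\le p+\alpha(p-1)$ (Corollary~\ref{cor:real}). For every larger $q$ the Lavrentiev phenomenon may occur (Example~\ref{ex:sharp}).
\item For radially convex Lagrangians a variant of the hypothesis gives a vectorial, Borel counterpart of the one-dimensional case of \cite{BBCLM}, with the optimal range $q\le p+\alpha p$. Thus the convex and the nonconvex thresholds are different.
\end{itemize}
Proposition~\ref{prop:scalar} completes the answer to Question 2 for $n=1$: the obstruction in Alberti's example is the only one. Question 3 is answered by Theorem~\ref{thm:transl}: with one end point prescribed, $y$ has Lipschitz approximations whose energies are asymptotically at most
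\[\operatorname*{ess\,lim\,inf}_{d\to0^+}\int_t^{T-d}L(\tau+d,y(\tau),y'(\tau))\,d\tau .\]
A similar bound holds with two end points. Corollary~\ref{cor:formula} turns these bounds into exact formulas for the infimum among Lipschitz functions.

We always assume boundedness for small velocities on $y(I)$. The refinements of that hypothesis in \cite{CM,M2} are therefore not contained in our results.

\subsubsection*{A word on the proof}
As in \cite{ASC,CFM,M1}, we slow the trajectory down where it is too fast. The idea of recovering the lost time by an acceleration comes from \cite{CFM,M1}. In those papers the delay is determined by the slowing down, and regularity in time controls its cost. We add two ingredients.

First, we insert an initial pause, typically much longer than the time lost afterwards, and choose its length by Fubini's theorem. Further pauses keep the delay in any prescribed compact set of positive measure. The cost of a variable delay is then bounded by the average cost of constant delays.

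Second, we recover the delay locally, on each component of the complement of a compact set on which $y$ can be accelerated. The trajectory is not modified on that set, so no continuity is needed there.

\section{Notation and basic assumptions}

\subsection{Basic assumptions and notation}
Throughout, $1\le p<\infty$ and $L:I\times\R^n\times\R^n\to[0,+\infty]$ is Borel. We set $L(s,\cdot,\cdot)=0$ for $s\notin I$, and $F(u;E)=\int_EL(s,u,u')\,ds$. Sobolev functions are taken continuous, and their derivatives Borel and everywhere finite. We write $B_R$ for the closed ball of radius $R$ centered at $0$, $|E|$ for the Lebesgue measure of $E$, and $\chi_E$ for its characteristic function.

We use the following fact \cite[Theorems 18.1 and 21.10]{Ke}: the projection of a Borel set $E\subset\R^2$ on the first axis is Lebesgue measurable, and $E$ contains the graph of a Lebesgue measurable function defined on that projection.

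\subsection{Lavrentiev gap and Lavrentiev phenomenon}
Let $\Gamma_X=\{y\in W^{1,p}(I;\R^n):y(t)=X\}$ and $\Gamma_{X,Y}=\{y\in\Gamma_X:y(T)=Y\}$. The problems of minimizing $F$ on these sets are denoted by $(\mathcal P_X)$ and $(\mathcal P_{X,Y})$. When $y$ is given, it is understood that $X=y(t)$ and $Y=y(T)$.

\begin{definition}
Let $\Gamma\in\{\Gamma_X,\Gamma_{X,Y}\}$. There is \textbf{no Lavrentiev gap} at a function $y\in\Gamma$ of finite energy if there are Lipschitz functions $y_h\in\Gamma$ with $y_h\to y$ in $W^{1,p}$ and $F(y_h)\to F(y)$. The \textbf{Lavrentiev phenomenon} occurs if $\inf_\Gamma F<\inf_{\Gamma\cap\Lip}F$.
\end{definition}

\subsection{Conditions along a trajectory}
Let $y\in W^{1,p}(I;\R^n)$. Our boundedness assumption is:
\begin{itemize}
\item[(B$_y$)] There are $M,\nu>0$ such that $L\le M$ on $I\times y(I)\times B_\nu$.
\end{itemize}
Either of the following \emph{window conditions} takes the place of (S). Each implies $F(y)<+\infty$, and remains true if $g$ is increased. The second is designed for radially convex Lagrangians.
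\begin{itemize}
\item[(W$_y$)] There is $0\le g\in L^1(I)$ such that, for a.e.\ $\tau\in I$ and all $s\in I$,
\[|s-\tau|\,g(\tau)\le1+|y'(\tau)|\ \Longrightarrow\ L(s,y(\tau),y'(\tau))\le g(\tau).\]
\item[(W$'_y$)] There are $0\le g\in L^1(I)$ and $C\ge0$ such that, for a.e.\ $\tau\in I$, all $s\in I$ and all $\rho\in\,]0,1]$,
\[|s-\tau|\,(\rho g(\tau)+C)\le1\ \Longrightarrow\ L(s,y(\tau),\rho y'(\tau))\le\rho g(\tau)+C.\]
\end{itemize}

\begin{definition}
A time $\tau\in\,]t,T[$ is \textbf{regular} for $y$ if $s\mapsto L(s,y(\tau),y'(\tau))$ is finite and approximately continuous at $s=\tau$.

A measurable set $\Sigma\subset I$ is an \textbf{acceleration set} for $y$ if there is a measurable $r:\Sigma\to\,]1,+\infty[$ such that, for each $\tau\in\Sigma$, the function $s\mapsto L(s,y(\tau),r(\tau)y'(\tau))$ is bounded near $\tau$. No uniformity in $\tau$ is required.
\end{definition}

\begin{remark}\label{rem:regular}
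If $L$ is bounded on bounded sets, then $I$ is an acceleration set. If $L$ is real valued and continuous either in $s$ or in $(z,v)$, then almost every time is regular. Indeed, in the second case $s\mapsto L(s,\cdot,\cdot)$ is a measurable map into the separable metrizable space $C(\R^{2n})$, hence approximately continuous a.e.\ by Lusin's theorem.
\end{remark}

\subsection{The energy of the time translates}
For an interval $J\subset I$ and $d\in\R$ we set
\begin{align*}
F_d(y;J)&=\int_JL(\tau+d,y(\tau),y'(\tau))\,d\tau,\\
F^\pm(y;J)&=\sup_{\delta>0}\ \essinf_{0<d<\delta}F_{\pm d}(y;J).
\end{align*}

\section{Non-occurrence of the Lavrentiev gap and phenomenon}

\subsection{Non-occurrence of the Lavrentiev gap}

\begin{theorem}[\textbf{Non-occurrence of the gap}]\label{thm:main}
Let $y\in W^{1,p}(I;\R^n)$ satisfy (B$_y$), and either (W$_y$) or (W$'_y$). Let $\Sigma$ be an acceleration set for $y$, possibly empty, and assume that a.e.\ $\tau\in I\setminus\Sigma$ is regular. Then:
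\begin{enumerate}
\item There is no Lavrentiev gap at $y$ for $(\mathcal P_X)$.
\item If $|\Sigma|>0$, there is no Lavrentiev gap at $y$ for $(\mathcal P_{X,Y})$, and the approximations may be chosen so that $|\{s\in\Sigma:y_h(s)\ne y(s)\}|\to0$.
\end{enumerate}
In both cases one may also require that $y_h(I)\subset y(I)$.
\end{theorem}

In particular, state constraints of the form $y(I)\subset\mathcal S$ are preserved. For products the theorem reads as follows.

\begin{corollary}\label{cor:product}
Let $L=\Lambda(s,z,v)\Psi(s,z)$ with $\Lambda,\Psi\ge0$ Borel, and let $y\in W^{1,p}(I;\R^n)$ satisfy $\Lambda(s,y,y')\in L^1(I)$. Assume that $\Psi$ is bounded on $I\times y(I)$ and that $\Lambda$ is bounded on $I\times y(I)\times B_\nu$ for some $\nu>0$. Assume also that there are $\alpha\in\,]0,1]$, $\kappa,\beta,\eps_*>0$ and $0\le\gamma\in L^1(I)$ such that, for a.e.\ $\tau$,
\begin{equation}\tag{S$_\alpha$}
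|\Lambda(s,z,v)-\Lambda(\tau,z,v)|\le\big(\kappa\Lambda(\tau,z,v)+\beta|v|^{p+\alpha(p-1)}+\gamma(\tau)\big)|s-\tau|^\alpha
\end{equation}
whenever $s\in I$, $|s-\tau|\le\eps_*$, $z\in y(I)$ and $\Lambda(\tau,z,v)<+\infty$. Set
\[\Sigma_0=\{\tau\in I:\ \Lambda(\tau,y(\tau),ry'(\tau))<+\infty\text{ for some }r>1\}.\]
\begin{enumerate}
\item If $\Psi(\cdot,z)$ is continuous for all $z\in y(I)$, there is no gap at $y$ for $(\mathcal P_X)$. If moreover $|\Sigma_0|>0$, there is none for $(\mathcal P_{X,Y})$.
\item If $|I\setminus\Sigma_0|=0$, for instance if $\Lambda$ is real valued, there is no gap at $y$ for $(\mathcal P_{X,Y})$, with no continuity assumption on $\Psi$.
\end{enumerate}
\end{corollary}

\begin{proof}
Condition (B$_y$) is clear. Let $g=C\big(\Lambda(\cdot,y,y')+(1+|y'|)^p+\gamma\big)$ with $C\ge\max\{1,1/\eps_*\}$. If $|s-\tau|g(\tau)\le1+|y'(\tau)|$, then $|s-\tau|\le C^{-1}(1+|y'(\tau)|)^{1-p}$, and (S$_\alpha$) gives
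\[\Lambda(s,y(\tau),y'(\tau))\le(1+\kappa)\Lambda(\tau,y(\tau),y'(\tau))+\beta|y'(\tau)|^p+\gamma(\tau).\]
As $\Psi$ is bounded, (W$_y$) holds for $C$ large. By measurable selection and (S$_\alpha$), the set $\Sigma_0$ is an acceleration set up to a null set. If $\Psi$ is continuous in time, (S$_\alpha$) also shows that a.e.\ time is regular. Apply Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
Condition (S) implies (S$_1$), since $|v|^p\le1+|v|^{2p-1}$. Under (U), $\Sigma_0$ contains the nonempty relatively open set $y^{-1}(U)$. Hence Claim 1 of Corollary~\ref{cor:product} contains both claims of \cite[Theorem 3.1]{M1}.
\end{remark}

The next result assumes only (B$_y$). It estimates the relaxed energy, in the spirit of Buttazzo and Mizel \cite{BuM}, even when a gap does occur.

\begin{theorem}[\textbf{The gap is controlled by the time translates}]\label{thm:transl}
Let $y\in W^{1,p}(I;\R^n)$ satisfy (B$_y$).
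\begin{enumerate}
\item There are Lipschitz $y_h\in\Gamma_X$ with $y_h\to y$ in $W^{1,p}$ and
\[\limsup_hF(y_h)\le F^+(y;I).\]
\item Let $\Sigma$ be an acceleration set for $y$. For a.e.\ $c\in\Sigma$ there are Lipschitz $y_h\in\Gamma_{X,Y}$ with $y_h\to y$ in $W^{1,p}$ and
\[\limsup_hF(y_h)\le F^+(y;[t,c])+F^-(y;[c,T]).\]
\end{enumerate}
\end{theorem}

In the scalar case we can say exactly when the second end point creates a gap.

\begin{proposition}\label{prop:scalar}
Let $n=1$. Assume (B$_y$), either (W$_y$) or (W$'_y$), and that a.e.\ time is regular for $y$. Assume also that, for each $(z,v)\in y(I)\times\R$, the function $L(\cdot,z,v)$ is either bounded or identically $+\infty$ on $I$. Then there is a gap at $y$ for $(\mathcal P_{X,Y})$ if and only if $y$ is not Lipschitz and is the only element of $\Gamma_{X,Y}$ with finite energy.
\end{proposition}

The two theorems and the proposition are proved in Section~\ref{sec:proof}.

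\subsection{Examples}
The first example is modelled on Mani\`a's. The new feature is an autonomous nonconvex term that penalizes intermediate velocities.

\begin{example}[The exponents are optimal]\label{ex:sharp}
Let $I=[0,1]$, $n=1$, $\alpha\in\,]0,1]$ and $q>p+\alpha(p-1)$. Since $q-1>(1+\alpha)(p-1)$, we can choose $m>1$ and then $\theta\in\,]1,m]$ such that
\begin{equation}\label{eq:param}
(m-1)(p-1)<1,\qquad 1+\alpha\theta\le(m-1)(q-1).
\end{equation}
Set $\sigma=\theta/(\theta-1)$ and, for $\eps>0$,
\[L(s,z,v)=\eps|v|^p+\big(1-m|z|^{m-1}v\big)^2|v|^\sigma+\big|s-|z|^m\big|^\alpha|v|^q .\]
This Lagrangian is continuous and satisfies \eqref{eq:holder} with $\beta=1$. By \eqref{eq:param}, $y(s)=s^{1/m}$ belongs to $W^{1,p}(I)$, and $F(y)=\eps\|y'\|_p^p$.

\emph{Claim. There is $c_0>0$, independent of $\eps$, such that $F(u)\ge c_0$ for every Lipschitz $u$ with $u(0)=0$ and $\max u\ge1/2$.}

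For $0<z\le1/2$ let $s_z$ be the first time at which $u=z$, and let $c=2^{m+1}$. Then $s_{1/2}\le c2^{-\theta}$. On the other hand $s_z>cz^\theta$ for small $z$, because $u$ is Lipschitz and $\theta>1$. Hence there is $z=2^{-j}\le1/4$ with
\[cz^\theta<s_z<s_{2z}\le c(2z)^\theta .\]
Let $J=[s_z,s_{2z}]$, $\lambda=z^{1-\theta}/(2^{\theta+1}c)$ and $E=\{s\in J:u(s)\ge z,\ u'(s)>\lambda\}$. Since $\int_{J\cap\{u\ge z\}}u'=z$ and $\lambda|J|\le z/2$, we have $\int_Eu'\ge z/2$. On $E$ we have $z\le u\le2z$, and thus $s-u^m\ge z^\theta$.

At a point of $E$ where $mu^{m-1}u'\le1/2$, the second term of $L$ is at least $\frac14\lambda^{\sigma-1}u'=c_1u'/z$. At the other points of $E$ we have $u'>(2z)^{1-m}/(2m)$, so by \eqref{eq:param} the third term is at least
\begin{equation}\label{eq:third}
c_2z^{\alpha\theta-(m-1)(q-1)}u'\ge c_2u'/z .
\end{equation}
The constants $c_1,c_2>0$ depend only on the exponents. Integrating over $E$ proves the claim.

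For small $\eps$, therefore, there is a gap at $y$ for $(\mathcal P_0)$, and the Lavrentiev phenomenon occurs for $(\mathcal P_{0,1})$. So the exponent in (S$_\alpha$) cannot be increased.

If $q>p+\alpha p$, then $q-1-\alpha>(1+\alpha)(p-1)$, and \eqref{eq:param} can be satisfied with $\theta=m$. In that case the inequality $u'>\lambda$ gives \eqref{eq:third} on all of $E$, with another constant. The second term of $L$ may then be deleted, and the phenomenon occurs for a Lagrangian that is convex in $v$.
\end{example}

The second example is a variant of Alberti's \cite[Example 3.4]{M1}.

\begin{example}[Regularity is needed where acceleration is impossible]
Let $I=[0,1]$, $n=1$, $p<2$, $y(s)=\sqrt s$ and
\[L(s,z,v)=\begin{cases}+\infty&\text{if }2zv>1,\\0&\text{if }2zv\le1\text{ and }z^2=s,\\1&\text{otherwise.}\end{cases}\]
Then $F(y)=0$, (B$_y$) holds with $\nu=1/2$, and (W$_y$) holds with $g=1$. Let $u$ be Lipschitz with $u(0)=0$ and $F(u)<+\infty$. Then $s-u(s)^2$ is nondecreasing, and positive for small $s>0$, so $F(u)=1$. Thus the regularity assumption outside $\Sigma$ cannot be removed from Theorem~\ref{thm:main}. Since $F^+(y;I)=1$, the bound in Claim 1 of Theorem~\ref{thm:transl} is attained here, with a positive gap.
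\end{example}

\subsection{Non-occurrence of the Lavrentiev phenomenon}
Write $Q(\tau,z,v)=1+L(\tau,z,v)+|v|^p$.

\begin{corollary}[\textbf{Real valued Lagrangians}]\label{cor:real}
Let $L$ be real valued. Assume that for each $R>0$ there are $\nu,\kappa>0$ such that $L$ is bounded on $I\times B_R\times B_\nu$ and one of the following conditions holds.
\begin{itemize}
\item[(a)] For a.e.\ $\tau$ and all $(s,z,v)\in I\times B_R\times\R^n$,
\[\kappa|s-\tau|\,Q(\tau,z,v)\le1+|v|\ \Longrightarrow\ L(s,z,v)\le\kappa Q(\tau,z,v).\]
\item[(b)] For a.e.\ $\tau$ and all $(s,z,v)\in I\times B_R\times\R^n$, the function $\rho\mapsto L(\tau,z,\rho v)$ is convex on $[0,1]$, and
\[\kappa|s-\tau|\,Q(\tau,z,v)\le1\ \Longrightarrow\ L(s,z,v)\le\kappa Q(\tau,z,v).\]
\end{itemize}
Then there is no gap for $(\mathcal P_{X,Y})$ at any $y$ of finite energy, and one may require that $|\{y_h\ne y\}|\to0$. In particular, the Lavrentiev phenomenon occurs neither for $(\mathcal P_X)$ nor for $(\mathcal P_{X,Y})$.
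\end{corollary}

\begin{proof}
Take $R>\|y\|_\infty$ and $g=\kappa Q(\cdot,y,y')\in L^1(I)$. Then (B$_y$) holds, and (a) gives (W$_y$). Under (b), convexity yields
\[\kappa Q(\tau,y(\tau),\rho y'(\tau))\le\rho g(\tau)+\kappa(1+M)\qquad(0<\rho\le1),\]
which gives (W$'_y$). In both cases, for a.e.\ $\tau$ the function $L(\cdot,y(\tau),2y'(\tau))$ is bounded near $\tau$, because $Q$ is finite. So Theorem~\ref{thm:main} applies with a set $\Sigma$ of full measure.
\end{proof}

\begin{remark}
For $\kappa\ge2^p$, the premise in (a) implies $|s-\tau|\le(1+|v|)^{1-p}$, and the one in (b) implies $|s-\tau|\le(1+|v|)^{-p}$. Hence \eqref{eq:holder} implies (a) if $q\le p+\alpha(p-1)$. It implies (b) if $L$ is radially convex and $q\le p+\alpha p$. Both ranges are optimal by Example~\ref{ex:sharp}.

Condition (a) also holds for every real valued Borel $L$ satisfying $\Lambda(z,v)\le L(s,z,v)\le C(1+\Lambda(z,v))$ for some autonomous $\Lambda$, however irregular $L$ may be.
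\end{remark}

\begin{corollary}[\textbf{The infimum among Lipschitz functions}]\label{cor:formula}
Let $L$ be bounded on bounded sets, and continuous either in $s$ or in $(z,v)$. Then
\begin{align*}
\inf_{\Gamma_X\cap\Lip}F&=\inf_{y\in\Gamma_X}F^+(y;I),\\
\inf_{\Gamma_{X,Y}\cap\Lip}F&=\inf_{y\in\Gamma_{X,Y}}\ \essinf_{c\in I}\big(F^+(y;[t,c])+F^-(y;[c,T])\big).
\end{align*}
\end{corollary}

\begin{proof}
The inequalities $\le$ follow from Theorem~\ref{thm:transl} with $\Sigma=I$. Conversely, let $y$ be Lipschitz. By Remark~\ref{rem:regular} and dominated convergence, $\delta^{-1}\int_0^\delta F_{\pm d}(y;J)\,dd\to F(y;J)$ as $\delta\to0^+$, for every interval $J\subset I$. Hence $F^\pm(y;J)\le F(y;J)$, which gives the inequalities $\ge$.
\end{proof}

For such Lagrangians, then, the Lavrentiev phenomenon occurs exactly when the infimum of $F$ is increased by arbitrarily small errors in timing, in the sense of these formulas.

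\section{Proof of the main results}\label{sec:proof}
Throughout this section $y\in W^{1,p}(I;\R^n)$ satisfies (B$_y$), and all intervals are nondegenerate. The changes of time in the first lemma may jump; the jumps correspond to pauses.

\begin{lemma}\label{lem:time}
Let $J=[a,b]\subset I$, and let $w:J\to\,]0,+\infty[$ be Borel with $|y'|\le\ell w$ a.e. Let $\varphi:J\to J'=[a',b']$ be nondecreasing with $\varphi'=w$ a.e. Then there are an $\ell$-Lipschitz function $u:J'\to y(J)$ and a Borel set $P\subset J'$ such that:
\begin{itemize}
\item $u=y(a)$ on $[a',\varphi(a)]$ and $u=y(b)$ on $[\varphi(b),b']$ (these two sets may be single points);
\item $u'=0$ a.e.\ on $P$, and $|P|=|J'|-\int_Jw$;
\item for every Borel function $H\ge0$,
\begin{equation}\label{eq:change}
\int_{J'\setminus P}H(s,u,u')\,ds=\int_JH\Big(\varphi,y,\frac{y'}w\Big)\,w\,d\tau .
\end{equation}
\end{itemize}
\end{lemma}

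\begin{proof}
Let $\omega(\tau)=\int_a^\tau w$. As $\varphi$ is monotone,
\[\varphi(\tau_2)-\varphi(\tau_1)\ge\omega(\tau_2)-\omega(\tau_1)>0\qquad\text{for }\tau_1<\tau_2.\]
Define $\psi(s)=\sup(\{a\}\cup\{\tau\in J:\varphi(\tau)\le s\})$ for $s\in J'$. Then $\psi$ is nondecreasing and $\psi\circ\varphi=\mathrm{id}$. If $\psi(s_1)<\tau_1<\tau_2<\psi(s_2)$, then $s_1<\varphi(\tau_1)<\varphi(\tau_2)<s_2$. It follows that $\omega\circ\psi$ is $1$-Lipschitz. The function $\omega^{-1}$ is absolutely continuous because $w>0$, and therefore so is $\psi$. Set $u=y\circ\psi$. By the substitution rule for monotone absolutely continuous maps, $u$ is absolutely continuous and $u'=y'(\psi)\psi'$ a.e.

Let $J_0\subset\,]a,b[$ be a Borel set of full measure on which $\varphi'=w$ and $|y'|\le\ell w$, and let $P=\psi^{-1}(J\setminus J_0)$. Then $\int_P\psi'=|J\setminus J_0|=0$, so $u'=0$ a.e.\ on $P$. If $s\notin P$, then $\varphi$ is continuous at $\tau=\psi(s)$, whence $s=\varphi(\tau)$. Differentiating $\psi\circ\varphi=\mathrm{id}$ at $\tau$ gives $\psi'(s)w(\tau)=1$ whenever $\psi'(s)$ exists. Thus, a.e.\ outside $P$,
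\[s=\varphi(\psi),\qquad u'=(y'/w)(\psi),\qquad w(\psi)\psi'=1 .\]
Hence $|u'|\le\ell$ a.e., and the substitution $\tau=\psi(s)$ gives \eqref{eq:change}. Taking $H=1$ gives the value of $|P|$.
\end{proof}

The second lemma selects a delay with prescribed derivative, with values in a prescribed set, and with nearly average cost.

\begin{lemma}\label{lem:delay}
Let $J=[a,b]$, let $D\subset[0,+\infty[$ be compact, and let $w\ge1$ be Borel on $J$ with $\eta:=\int_J(w-1)<|D|$. For every Borel $H:J\times D\to[0,+\infty]$ there is a nondecreasing $d:J\to D$ such that $d'=w-1$ a.e.\ and
\[\int_JH(\tau,d(\tau))\,d\tau\le\frac1{|D|-\eta}\int_J\int_DH(\tau,x)\,dx\,d\tau .\]
\end{lemma}

\begin{proof}
Let $\mu(x)=|D\cap[0,x]|$ and $\vartheta(\xi)=\min\{x\ge0:\mu(x)=\xi\}$ for $0<\xi\le|D|$. The function $\vartheta$ is increasing and takes values in $D$. Since $\vartheta(\xi)\le x$ if and only if $\xi\le\mu(x)$, it maps the Lebesgue measure on $]0,|D|]$ to the Lebesgue measure on $D$. For $0<\xi\le|D|-\eta$ set
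\[d_\xi(\tau)=\vartheta\big(\xi+\Delta(\tau)\big),\qquad\Delta(\tau)=\int_a^\tau(w-1).\]
Splitting $[0,d_\xi(\tau)]$ into its parts inside and outside $D$, we get
\[d_\xi(\tau)=\xi+\Delta(\tau)+\sum_V|V|\,\chi_{\{d_\xi\ge\sup V\}}(\tau),\]
where $V$ runs over the components of $[0,\max D]\setminus D$. The sum is a convergent series of nondecreasing step functions. By Fubini's theorem on termwise differentiation its derivative vanishes a.e., so $d_\xi'=w-1$ a.e. By Tonelli's theorem,
\begin{align*}
\int_0^{|D|-\eta}\!\int_JH(\tau,d_\xi(\tau))\,d\tau\,d\xi
&\le\int_J\int_0^{|D|}H(\tau,\vartheta(\xi))\,d\xi\,d\tau\\
&=\int_J\int_DH(\tau,x)\,dx\,d\tau .
\end{align*}
Hence $d=d_\xi$ has the required property for some $\xi$.
\end{proof}

Let $\delta_h=1/h$. A \textbf{scheme} is a sequence of Borel functions $w_h:I\to[1,+\infty[$ and compact sets $D_h\subset[0,\delta_h]$ of positive measure such that each $y'/w_h$ is essentially bounded and
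\begin{equation}\label{eq:scheme}
\frac1{|D_h|}\int_{\{w_h>1\}}w_h\,d\tau\to0 .
\end{equation}
Given a scheme and an integrable Borel function $f:I\to[0,+\infty[$, we set
\[e_h^\pm(\tau)=\frac1{|D_h|}\int_{D_h}\Big|w_h(\tau)L\Big(\tau\pm x,y(\tau),\frac{y'(\tau)}{w_h(\tau)}\Big)-f(\tau)\Big|\,dx .\]

\begin{lemma}\label{lem:insert}
Fix a scheme, a function $f$ as above, an interval $J=[a,b]\subset I$ and a sign $\pm$. Let $J_h^+=[a,b+\delta_h]$ and $J_h^-=[a-\delta_h,b]$. For large $h$ there are Lipschitz functions $u_h:\R\to y(J)$, equal to $y(a)$ to the left of $J_h^\pm$ and to $y(b)$ to the right of it, such that $u_h'\to y'\chi_J$ in $L^p(\R;\R^n)$ and
\begin{equation}\label{eq:insert}
\limsup_h\Big|F(u_h;J_h^\pm)-\int_Jf\Big|\le\limsup_h\int_Je_h^\pm .
\end{equation}
\end{lemma}

\begin{proof}
Reversing time, that is, passing to $L(-s,z,-v)$ and $y(-s)$, exchanges the two signs. So we consider the sign $+$. By \eqref{eq:scheme}, $\eta_h:=\int_J(w_h-1)=o(|D_h|)$. For large $h$, let $d_h:J\to D_h$ be given by Lemma~\ref{lem:delay}, with $H$ equal to the integrand in the definition of $e_h^+$. The function $\varphi_h(\tau)=\tau+d_h(\tau)$ is increasing, maps $J$ into $J_h^+$, and satisfies $\varphi_h'=w_h$ a.e. Let $u_h$ and $P_h$ be given by Lemma~\ref{lem:time}, and extend $u_h$ by constants.

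We have $|P_h|\le\delta_h$, so $F(u_h;P_h)\le M\delta_h$ by (B$_y$). Hence \eqref{eq:change} gives
\[\Big|F(u_h;J_h^+)-\int_Jf\Big|\le M\delta_h+\frac{|D_h|}{|D_h|-\eta_h}\int_Je_h^+ ,\]
which proves \eqref{eq:insert}.

Let $\zeta:\R\to\R^n$ be continuous with compact support. By \eqref{eq:change},
\[\int_\R|u_h'-\zeta|^p=\int_J\Big|\frac{y'}{w_h}-\zeta(\varphi_h)\Big|^pw_h+\int_{P_h}|\zeta|^p+\int_{\R\setminus J_h^+}|\zeta|^p .\]
On $\{w_h>1\}$ the first integrand on the right is at most $2^p(|y'|^p+\|\zeta\|_\infty^pw_h)$, whose integral over that set tends to $0$ by \eqref{eq:scheme}. Moreover $\zeta(\varphi_h)\to\zeta$ uniformly on $J$. Therefore $\|u_h'-\zeta\|_p\to\|y'\chi_J-\zeta\|_p$, and
\[\limsup_h\|u_h'-y'\chi_J\|_p\le2\|y'\chi_J-\zeta\|_p.\]
The right-hand side can be made arbitrarily small.
\end{proof}

Lemma~\ref{lem:insert} will be used as follows. Suppose that $u\in W^{1,p}(I;\R^n)$ equals $y$ on $J=[a,b]$ and is constant on some interval $[b,b+\eta]\subset I$. For large $h$ we may replace $u$ by $u_h$ on $J_h^+$; we call this a \emph{forward insertion} on $J$. If $u$ is constant on some $[a-\eta,a]\subset I$, a \emph{backward insertion} is defined in the same way with $J_h^-$. The resulting functions have the same end points as $u$ and converge to $u$ in $W^{1,p}$. Notice also that $F(u;J_h^\pm\setminus J)\le M\delta_h$.

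The last lemma provides the intervals on which $u$ is constant. A \textbf{$k$-shortcut} on $[a,b]\subset I$ is a $k$-Lipschitz function $u:[a,b]\to y(I)$, equal to $y(a)$ near $a$ and to $y(b)$ near $b$, such that $F(u;[a,b])\le k(b-a)$.

\begin{lemma}\label{lem:short}
Let $\Sigma$ be an acceleration set with $|\Sigma|>0$, and let $\eps>0$. There are a nonempty compact set $K\subset\,]t,T[$ and $k\ge1$ such that $|\Sigma\setminus K|<\eps$, $|y'|\le k$ a.e.\ on $K$, and every interval $[a,b]\subset I$ that meets $K$ and has length at most $1/k$ carries a $k$-shortcut.
\end{lemma}

\begin{proof}
After discarding a null set, we may assume that $\Sigma$ and $r$ are Borel. For an integer $j\ge1$ let $S_j$ be the set of those $\tau\in\Sigma$ such that
\[r(\tau)|y'(\tau)|\le j\quad\text{and}\quad L(s,y(\tau),r(\tau)y'(\tau))\le j\ \text{ whenever }|s-\tau|\le1/j .\]
The set $\Sigma\setminus S_j$ is the projection of a Borel set, so $S_j$ is measurable. The sets $S_j$ increase to $\Sigma$. Fix $j\ge\max\{M,\nu\}$ and a Borel set $S\subset S_j$ with $|S|>0$ and $|\Sigma\setminus S|<\eps$. Define
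\[w=1/r\ \text{ on }S,\qquad w=1+|y'|/\nu\ \text{ on }I\setminus S.\]
Then $w\in L^1(I)$ and $|y'|\le jw$. By (B$_y$) and the definition of $S_j$,
\begin{equation}\label{eq:j}
L\big(s,y(\tau),y'(\tau)/w(\tau)\big)\le j\qquad\text{for }\tau\in I,\ |s-\tau|\le1/j .
\end{equation}
For integers $k\ge j$ consider the increasing sequence of compact sets
\[K_k=\Big\{c\in\big[t+\tfrac1k,T-\tfrac1k\big]:\ \frac1x\int_c^{c+x}w\le1-\frac1k\ \text{ for }0<|x|\le\frac1k\Big\}.\]
As $w<1$ on $S$, they cover almost all of $S$ by Lebesgue's differentiation theorem. Fix $k$ such that $K=K_k$ is nonempty and $|\Sigma\setminus K|<\eps$. Almost everywhere on $K$ we have $w\le1$, and thus $|y'|\le j\le k$.

Let $[a,b]$ be as in the statement. Splitting it at a point of $K$ shows that $\eta:=b-a-\int_a^bw>0$. Apply Lemma~\ref{lem:time} with $J=J'=[a,b]$ and $\varphi(\tau)=a+\eta/2+\int_a^\tau w$. The resulting function $u$ is $j$-Lipschitz, equals $y(a)$ on $[a,a+\eta/2]$, and equals $y(b)$ on $[b-\eta/2,b]$. Since $|\varphi(\tau)-\tau|\le1/k$, formulas \eqref{eq:change} and \eqref{eq:j} give $F(u;[a,b])\le M\eta+j\int_a^bw\le k(b-a)$.
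\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $f$ be a finite Borel representative of $L(\cdot,y,y')\in L^1(I)$, and let $D_h=[0,\delta_h]$. We may assume that $g$ is Borel and finite, and that $g\ge1+|y'|$.

\medskip\noindent\emph{i) A scheme under} (W$_y$). Choose $N_h$ such that $\int_{\{|y'|>N_h\}}(1+|y'|)\le\delta_h^2$, and set
\[A_h=\{\delta_hg>1+|y'|\}\cup\{|y'|>N_h\},\qquad w_h=1+\frac{|y'|}\nu\chi_{A_h}.\]
Then $y'/w_h$ is bounded, and
\[\int_{A_h}(1+|y'|)\le\delta_h\int_{\{g>h\}}g+\delta_h^2=o(\delta_h).\]
So $\int_{A_h}w_h=o(\delta_h)$, and we have a scheme. On $A_h$, (B$_y$) gives $e_h^\pm\le Mw_h+f$. For a.e.\ $\tau\notin A_h$, (W$_y$) gives
\begin{equation}\label{eq:dom}
L(s,y(\tau),y'(\tau))\le\bar g(\tau)\qquad\text{whenever }|s-\tau|\le\delta_h,
\end{equation}
with $\bar g=g$.

\medskip\noindent\emph{ii) A scheme under} (W$'_y$). For $h\ge2C$ set
\[A_h=\{2\delta_hg>1\},\qquad w_h=\max\{1,2\delta_hg\}.\]
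Then $|y'|/w_h\le h/2$ and $\int_{A_h}w_h=2\delta_h\int_{A_h}g=o(\delta_h)$, so we have a scheme. Since $\delta_h(g/w_h+C)\le1$, Condition (W$'_y$) with $\rho=1/w_h(\tau)$ gives, for a.e.\ $\tau$,
\[w_h(\tau)L\big(s,y(\tau),y'(\tau)/w_h(\tau)\big)\le g(\tau)+Cw_h(\tau)\qquad\text{whenever }|s-\tau|\le\delta_h .\]
Thus $e_h^\pm\le g+Cw_h+f$ a.e.\ on $A_h$, and \eqref{eq:dom} holds for a.e.\ $\tau\notin A_h$ with $\bar g=g+C$.

\medskip\noindent\emph{iii) The cost of the scheme.} In both cases $\int_{A_h}e_h^\pm\to0$. Outside $A_h$ we have $w_h=1$, and \eqref{eq:dom} gives $e_h^\pm\le\bar g$ a.e. At a.e.\ regular time $\tau$, the bound \eqref{eq:dom} and approximate continuity imply that $e_h^\pm(\tau)\chi_{I\setminus A_h}(\tau)\to0$. By dominated convergence on $J\setminus\Sigma$,
\begin{equation}\label{eq:cost}
\limsup_h\int_Je_h^\pm\le\int_{J\cap\Sigma}\bar g\qquad\text{for every interval }J\subset I .
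\end{equation}

\medskip\noindent\emph{Proof of Claim 1.} If $|\Sigma|>0$, the claim follows from Claim 2. If $|\Sigma|=0$, apply Lemma~\ref{lem:insert} with $J=I$ and the sign $+$, and let $y_h$ be the restriction of $u_h$ to $I$. Then $y_h(t)=y(t)$, $y_h(I)\subset y(I)$ and $y_h\to y$ in $W^{1,p}$. Since $L=0$ for $s>T$, \eqref{eq:insert} and \eqref{eq:cost} give $F(y_h)\to F(y)$.

\medskip\noindent\emph{Proof of Claim 2.} Fix $\eps>0$ and take $K$ and $k$ from Lemma~\ref{lem:short}.

\medskip\noindent\emph{iv) Shortcuts.} Each component of $I\setminus K$ has at least one end point in $K$. Select finitely many components $V_1,\dots,V_N$, including all those of length greater than $1/k$. Split each $\overline{V_i}$ into two adjacent compact intervals $J_i$ and $Z_i$, where $Z_i$ meets $K$ and $|Z_i|\le1/k$. Enumerate the closures of the remaining components as $Z_i$, $i>N$, and let $Z=\bigcup_iZ_i$. By selecting enough components, and then taking $Z_1,\dots,Z_N$ short enough, we can make $|Z|$ so small that
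\[k|Z|+F(y;Z)<\eps,\qquad k|Z|^{1/p}+\|y'\|_{L^p(Z)}<\eps .\]
Define $u$ as a $k$-shortcut on each $Z_i$, and as $y$ elsewhere. The intervals $Z_i$ do not overlap, and $u-y$ vanishes at their end points. Hence the series $u-y=\sum_i(u-y)\chi_{Z_i}$ converges uniformly and in $W^{1,p}$. It follows that $u\in\Gamma_{X,Y}$ and
\[\|u'-y'\|_p<\eps,\qquad|F(u)-F(y)|<\eps .\]
Moreover $u=y$ on $K$ and on each $J_i$, and $|u'|\le k$ a.e.\ outside $J_1\cup\dots\cup J_N$.

\medskip\noindent\emph{v) Insertions.} For $i\le N$, the function $u$ is constant on a subinterval of $Z_i$ adjacent to $J_i$. Perform a forward insertion on $J_i$ if $Z_i$ lies to its right, and a backward one otherwise. For large $h$ the $i$-th insertion changes $u$ only inside $V_i$.

The resulting functions $\tilde y_h\in\Gamma_{X,Y}$ are Lipschitz, since there are finitely many insertions. They take values in $y(I)$, equal $y$ on $K$, and converge to $u$ in $W^{1,p}$. By \eqref{eq:insert} and \eqref{eq:cost},
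\[\limsup_h|F(\tilde y_h)-F(u)|\le\sum_{i=1}^N\int_{J_i\cap\Sigma}\bar g\le\int_{\Sigma\setminus K}\bar g .\]
The function $\bar g\in L^1(I)$ does not depend on $\eps$, and $|\Sigma\setminus K|<\eps$. Letting $\eps\to0$ and taking a diagonal sequence proves Claim 2.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transl}]
Fix a compact interval $J\subset I$ and a sign. By the definition of $F^\pm$, the measurable set
\[\{d\in\,]0,\delta_h[\ :\ F_{\pm d}(y;J)\le F^\pm(y;J)+\delta_h\}\]
has positive measure. Let $D_h$ be a compact subset of it with $|D_h|>0$. Choose $N_h$ so large that $A_h=\{|y'|>N_h\}$ satisfies $\int_{A_h}(1+|y'|/\nu)\le\delta_h|D_h|$, and set $w_h=1+|y'|\chi_{A_h}/\nu$. This is a scheme. With $f=0$, (B$_y$) gives
\[\int_Je_h^\pm\le F^\pm(y;J)+\delta_h+M\delta_h|D_h| .\]
Hence the functions of Lemma~\ref{lem:insert} satisfy
\begin{equation}\label{eq:tr}
\limsup_hF(u_h;J_h^\pm)\le F^\pm(y;J).
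\end{equation}
Claim 1 follows by taking $J=I$ and the sign $+$, and restricting $u_h$ to $I$.

For Claim 2 we may assume that $|\Sigma|>0$. Almost every $c\in\Sigma$ belongs to one of the sets $K$ given by Lemma~\ref{lem:short} for $\eps=1,\frac12,\frac13,\dots$. Fix such a $c$ and the corresponding $k$. For small $\eta>0$, let $u^\eta$ be obtained from $y$ by placing a $k$-shortcut on $[c-\eta,c+\eta]$. Then $u^\eta\to y$ in $W^{1,p}$ as $\eta\to0$.

Perform a forward insertion on $[t,c-\eta]$ and a backward one on $[c+\eta,T]$, each with the scheme just constructed for it. This gives Lipschitz functions in $\Gamma_{X,Y}$ converging to $u^\eta$. Since $F^\pm(y;J)$ increases with $J$, \eqref{eq:tr} shows that the upper limit of their energies is at most
\[F^+(y;[t,c])+F^-(y;[c,T])+2k\eta.\]
A diagonal argument concludes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scalar}]
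The condition is clearly sufficient for a gap. Conversely, suppose that there is a gap at $y$. Then $y$ is not Lipschitz.

\medskip\noindent\emph{i) $y$ cannot be accelerated.} By measurable selection and the last assumption on $L$, the set
\[\Sigma_0=\{\tau\in I:L(\tau,y(\tau),ry'(\tau))<+\infty\text{ for some }r>1\}\]
is an acceleration set. Hence $|\Sigma_0|=0$ by Theorem~\ref{thm:main}. By (B$_y$) we have $\{y'=0\}\subset\Sigma_0$, so $y'\ne0$ a.e.

\medskip\noindent\emph{ii) $y$ is injective.} Otherwise $y$ has a local extremum in $]t,T[$, near which there are arbitrarily short intervals $[a,b]$ with $y(a)=y(b)$. Let $u=y(a)$ on $[a,b]$ and $u=y$ elsewhere. As $b-a\to0$, we have $u\to y$ in $W^{1,p}$ and, by (B$_y$), $F(u)\to F(y)$. Using the scheme from the proof of Theorem~\ref{thm:main}, perform a forward insertion on $[t,a]$ and a backward one on $[b,T]$. By \eqref{eq:insert} and by \eqref{eq:cost} with $\Sigma=\emptyset$, the resulting Lipschitz elements of $\Gamma_{X,Y}$ converge to $u$ in norm and in energy. This contradicts the gap at $y$.

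\medskip\noindent\emph{iii) Uniqueness.} We extend the computation in Alberti's example. By symmetry we may assume that $y$ is increasing. Let $E$ be a Borel null set containing $\Sigma_0\cup\{y'\le0\}$. Define a Borel function $\omega\ge0$ on $\R$ by $\omega(y(\tau))=1/y'(\tau)$ for $\tau\in I\setminus E$, and $\omega=0$ elsewhere. Let $\Omega(z)=t+\int_X^z\omega$. By substitution, $\Omega(y(s))=s$ on $I$. Moreover $\Omega=t$ to the left of $X$, and $\Omega=T$ to the right of $Y$.

Let $u\in\Gamma_{X,Y}$ have finite energy. For a.e.\ $s$, if $u(s)=y(\tau)$ with $\tau\notin E$, then $L(\tau,y(\tau),u'(s))<+\infty$, and so $u'(s)\le y'(\tau)$ because $\tau\notin\Sigma_0$. Thus $\omega(u)u'\le1$ a.e., and the same holds with $\omega_j=\min\{\omega,j\}$ in place of $\omega$. The substitution rule for bounded Borel integrands gives
\[\int_{u(s_1)}^{u(s_2)}\omega_j=\int_{s_1}^{s_2}\omega_j(u)u'\le s_2-s_1\qquad(s_1<s_2).\]
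Letting $j\to\infty$, we see that $\Omega(u(s))-s$ is nonincreasing. It vanishes at $t$ and at $T$, so $\Omega(u(s))=s$ on $I$. For $t<s<T$ the only solution of $\Omega(z)=s$ is $z=y(s)$. Therefore $u=y$.
\end{proof}

\end{document}
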